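# Sampled trust region scheme and the evaluation complexity of multi-objective optimization with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of improving $m$ smooth, possibly nonconvex, objective functions at once is determined up to logarithmic factors. Each objective has an $L$-Lipschitz gradient and lies within $D$ of its infimum at the initial point, and the dimension is unrestricted. The task is to find an $\varepsilon$-critical point that is no worse than the initial point in any objective. The cost is the number of evaluations of single objectives with their gradients. Suppose that $T=LD/\varepsilon^2$ exceeds an absolute constant. It is proved that deterministic methods need order $mT$ evaluations in the worst case, which steepest descent attains. A randomized trust region scheme with an explicit radius, given $L$ and $D$, needs only $O((m\sqrt T+\sqrt m\,T)\log m\log T)$ evaluations on average. Every randomized method needs order $m\sqrt T+\sqrt m\,T$ in the worst case. The lower bounds persist when derivatives of all orders are available.

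**Keywords** Multi-objective optimization · Trust region method · Critical point · Evaluation complexity · Lower bound

**Mathematics Subject Classification** 65K05 · 90C26 · 90C29 · 90C60

## 1 Introduction

Consider the problem

$$(MOP)\quad \min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T,\qquad m\ge2,$$

with an initial point $x^0$. A descent method for $(MOP)$ delivers a point that is nearly critical and lies in

$$\Omega_0=\{x: f_j(x)\le f_j(x^0)\text{ for all }j\}.$$

The second property is what distinguishes the task from single objective optimization, since any stationary point of $f_1$ is already critical for $F$. The steepest descent method of Fliege and Svaiter [7] provides both properties in $O(\varepsilon^{-2})$ iterations [8]. Each iteration evaluates all $m$ objectives.

Several authors have tried to reduce the dependence on $m$. The trust region method of Qu, Goh and Liang [12] keeps one matrix for each objective. Motivated by problems with very many objectives, Bisui and Panda [3] use one common matrix, as in [1], and an explicit radius. They also accept a step as soon as one objective decreases sufficiently.

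Their scheme still evaluates every objective at every iteration, and its acceptance test can lead out of $\Omega_0$. For example, take $f_1=x^2/2-x$, $f_2=2x^2-x$, $x^0=0$ and initial matrix $1$. The scheme accepts the step to $x=1$ and stops there, although $f_2(1)>f_2(0)$.

Oliveira and Takahashi [10] obtain an evaluation count independent of $m$, and Xiao, Ban and Ji [14] sample objectives in a stochastic setting. These guarantees concern criticality alone. To the best of my knowledge, no bound better than $O(m\varepsilon^{-2})$ has been published when the output must also lie in $\Omega_0$.

This article determines how many evaluations that task requires, for objectives with Lipschitz gradients and bounded initial gaps, in unrestricted dimension. For deterministic methods the answer is of order $m\varepsilon^{-2}$, whatever matrices they use. For randomized methods it is

$$m\varepsilon^{-1}+\sqrt m\,\varepsilon^{-2}$$

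up to logarithmic factors. Thus about $\varepsilon^{-1}$ complete passes over the objectives are unavoidable, and the steps between passes can be made from small samples.

The closest result is due to Carmon, Jambulapati, Jin and Sidford [5], who study the maximum of $m$ *convex* functions. Two of their ideas are used here. One is to turn a smoothed maximum into a weighted sum inside a small ball, and the other is to give each link of a hard chain to a random function. The gradient estimator and the normalized steps come from [6, 9]. The lower bounds use the chain technique of [4], the adversary of Woodworth and Srebro [13], and gates like those of [2].

For the *average* of $m$ individually smooth nonconvex functions, Peng, Tang and Jia [11] proved a lower bound of order $\sqrt m\,\varepsilon^{-2}$ by spreading a hidden direction over the functions. That principle also appears in Sect. 5.4. However, bounds for averages do not transfer directly to $(MOP)$, where a method may choose its own weights. The main work below is to construct problems, with every objective bounded below, in which no choice of weights gives an easily found critical point in $\Omega_0$.

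Section 2 states the main theorem. The scheme is developed in Sect. 3 and analysed in Sect. 4. Section 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Preliminaries

Let $\Lambda_m=\{1,\dots,m\}$ and $g_j=\nabla f_j$. Norms are Euclidean. The letters $c,C$, with or without indices, denote positive absolute constants. Criticality is measured by

$$\omega(x)=\min\Big\{\Big\|\sum_j\lambda_jg_j(x)\Big\|:\ \lambda_j\ge0,\ \sum_j\lambda_j=1\Big\}.$$

**Definition 1** The class $\mathcal P(m,L,D)$ consists of the problems $(F,x^0)$, in any dimension, in which every $g_j$ is $L$-Lipschitz and $f_j(x^0)-\inf f_j\le D$ for all $j$. An *$\varepsilon$-solution* is a point $x\in\Omega_0$ with $\omega(x)\le\varepsilon$.

**Definition 2** An *evaluation*, or query, chooses a pair $(j,x)$ and returns $f_j(x)$ and $g_j(x)$. A *method* chooses each query, and finally its output, as an arbitrary measurable function of the earlier answers. A randomized method may also use a random seed.

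Throughout, $T=LD/\varepsilon^2$ and $G=\sqrt{2LD}$. The following facts are standard.

**Lemma 1** *For a problem in $\mathcal P(m,L,D)$:*

1. *$\|g_j\|\le G$ on $\Omega_0$.*
2. *If $\bar g$ is the convex combination of the $g_j(x)$ of least norm, then $f_j(x-\bar g/L)\le f_j(x)-\omega(x)^2/(2L)$ for all $j$.*

*Proof* A gradient step on $f_j$ gives $\|g_j(x)\|^2\le2L(f_j(x)-\inf f_j)$, which proves part 1. Part 2 follows from $g_j(x)^T\bar g\ge\|\bar g\|^2$ and the descent lemma. □

**Theorem 1** *There are absolute constants $c,C,T_0$ such that the following hold for all $m\ge2$ and $T\ge T_0$.*

1. *Steepest descent finds an $\varepsilon$-solution of every problem in $\mathcal P(m,L,D)$ with at most $m(2T+1)$ evaluations. Every deterministic method with at most $cmT$ evaluations fails on some problem of the class.*
2. *On every problem of the class, Algorithm 3.3 stops almost surely at an $\varepsilon$-solution. Its expected number of evaluations is at most*
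$$C\,(m\sqrt T+\sqrt m\,T)\log m\,\log T.$$
3. *For every randomized method with at most $c(m\sqrt T+\sqrt m\,T)$ evaluations, there is a problem of the class on which it succeeds with probability at most $1/3$.*

*The hard problems are $C^\infty$, and their dimension is polynomial in $m$ and $T$. The lower bounds remain true if each query returns all derivatives of $f_j$ at $x$, and if the output need only satisfy $f_j(x)\le f_j(x^0)+10^{-4}D$ in place of $x\in\Omega_0$.*

By truncation and Markov's inequality, part 3 also bounds from below the expected cost of methods that always succeed.

## 3 Methodology

Assume $T\ge1$. Write

$$s_j(x)=f_j(x^0)-f_j(x),\qquad s(x)=\min_js_j(x),\qquad p=1+\ln m.$$

Where $s(x)>0$, define the barrier

$$\Psi(x)=\sum_js_j(x)^{-p}.$$

The scheme decreases $\Psi$. The radius is chosen so that the whole trust region lies in $\Omega_0$. Inside it, the objectives can therefore be sampled without checking the others.

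### 3.1 Determination of the trust region radius

Fix a centre $x$ with $s=s(x)>0$, and put

$$\Delta=\frac{s}{8pG},\qquad \pi_j=\frac{s_j(x)^{-p}}{\Psi(x)}.\tag{1}$$

For $\|u\|\le1$ define

$$\phi_j(u)=\Big(\frac{s_j(x+\Delta u)}{s_j(x)}\Big)^{-p},\qquad \phi(u)=\sum_j\pi_j\phi_j(u)=\frac{\Psi(x+\Delta u)}{\Psi(x)}.$$

Once all objectives have been evaluated at $x^0$ and $x$, computing $\nabla\phi_j(u)$ costs one evaluation.

**Lemma 2** *For $\|u\|\le1$, the point $y=x+\Delta u$ satisfies $s(y)>0$ and $\omega(y)\le30G\|\nabla\phi(u)\|$. Each $\nabla\phi_j$ is $1$-Lipschitz on the unit ball.*

*Proof* As long as the segment from $x$ to $y$ stays in $\Omega_0$, Lemma 1 shows that each $s_j$ changes by at most $G\Delta=s/(8p)<s$. Hence the segment never leaves $\Omega_0$, and $s(y)>0$.

The ratio $r_j=s_j(y)/s_j(x)$ is a $1/(8p)$-Lipschitz function of $u$, with $|r_j-1|\le1/(8p)$. Since $p\ge1$,

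$$\tfrac34\le r_j^{-p-1}\le2,\qquad r_j^{-p-2}\le2.$$

With $t_j=s/s_j(x)\in(0,1]$,

$$\nabla\phi_j(u)=\frac{t_j}{8G}\,r_j^{-p-1}g_j(y).$$

As functions of $u$, the factor $r_j^{-p-1}$ is $\frac12$-Lipschitz, and $g_j(y)$ has Lipschitz constant $L\Delta\le G/16$. So $\nabla\phi_j$ has Lipschitz constant at most $(G/2+G/8)/(8G)<1$.

Some $t_j$ equals $1$, so Hölder's inequality gives

$$\sum_jt_j^p\le m^{1/(p+1)}\Big(\sum_jt_j^{p+1}\Big)^{p/(p+1)}\le e\sum_jt_j^{p+1}.$$

That is, $\sum_j\pi_jt_j\ge1/e$. Therefore $\nabla\phi(u)$ is a positive combination of the $g_j(y)$ with total weight at least $3/(32eG)\ge1/(30G)$. □

### 3.2 Determination of a trial step

Put

$$h=\frac{\varepsilon}{120G}=\frac1{120\sqrt{2T}},\qquad q=\big\lfloor\min\{\sqrt m,1/h\}\big\rfloor\ge1.$$

Start from $u^0=0$ and $v^0=\nabla\phi(0)$. For $i=0,1,\dots$, stop if $i=q$ or $\|v^i\|\le3h$. Otherwise draw $2q$ independent indices $j_1,\dots,j_{2q}$ from $\pi$, and set

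$$u^{i+1}=u^i-h\frac{v^i}{\|v^i\|},\qquad v^{i+1}=v^i+\frac1{2q}\sum_{l=1}^{2q}\big(\nabla\phi_{j_l}(u^{i+1})-\nabla\phi_{j_l}(u^i)\big).\tag{2}$$

The trial point is $y=x+\Delta u^i$, where $i$ is the final index. Since $qh\le1$, all the $u^i$ lie in the unit ball. The procedure uses at most $4q^2\le4m$ evaluations.

**Lemma 3** *With probability at least $1/2$, either $\omega(y)\le\varepsilon$ or $\Psi(y)\le(1-qh^2)\Psi(x)$.*

*Proof* The errors $v^i-\nabla\phi(u^i)$, held constant after stopping, form a martingale starting at zero. By Lemma 2, each increment has conditional second moment at most $h^2/(2q)$. Doob's inequality shows that, with probability at least $1/2$, all the errors have norm at most $h$. Assume this event.

If the procedure stops with $\|v^i\|\le3h$, then $\|\nabla\phi(u^i)\|\le4h$. Lemma 2 gives $\omega(y)\le120Gh=\varepsilon$.

Otherwise it makes $q$ steps, and each satisfies

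$$\phi(u^{i+1})\le\phi(u^i)-h(\|v^i\|-h)+h^2/2\le\phi(u^i)-h^2.$$

Since $\phi(0)=1$, the result follows. □

### 3.3 Algorithm

**Step 1.** Evaluate all objectives at $x^0$. If $\omega(x^0)\le\varepsilon$, return $x^0$. Otherwise obtain $x^1$ by the step in Lemma 1, evaluate all objectives at $x^1$, and set $k=1$.

**Step 2.** With centre $x^k$, compute $\Delta$ and $\pi$ from (1), and a trial point $y$ from (2).

**Step 3.** Evaluate all objectives at $y$. If $\omega(y)\le\varepsilon$, return $y$.

**Step 4.** Put $Ared=1-\Psi(y)/\Psi(x^k)$ and $Pred=qh^2$. If $Ared\ge Pred$, accept the step and set $x^{k+1}=y$. Otherwise set $x^{k+1}=x^k$. Increase $k$ by one and go to Step 2.

## 4 Convergence analysis

**Theorem 2** *Let $T\ge1$. On a problem in $\mathcal P(m,L,D)$, Algorithm 3.3 evaluates objectives only in $\Omega_0$ and stops almost surely at an $\varepsilon$-solution. Its expected number of evaluations is $O\big((m\sqrt T+\sqrt m\,T)\,p\ln(2T)\big)$.*

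*Proof* If Step 1 does not return, Lemma 1 gives $s(x^1)\ge\varepsilon^2/(2L)=D/(2T)$. By Lemma 2, all later points satisfy $s>0$. So any output is an $\varepsilon$-solution.

Now $\Psi(x^1)\le m(2T/D)^p$, while $\Psi\ge mD^{-p}$ wherever it is defined. Each accepted step multiplies $\Psi$ by at most $1-qh^2$. Hence the number of accepted steps is at most

$$N=\frac{p\ln(2T)}{qh^2}\le2p\ln(2T)\Big(\frac1{\sqrt m\,h^2}+\frac1h\Big).$$

By Lemma 3, each iteration returns or accepts with conditional probability at least $1/2$. The expected number of iterations is therefore at most $2(N+1)$. Each costs at most $5m$ evaluations, and Step 1 costs at most $2m$. Substituting $1/h=120\sqrt{2T}$ completes the proof. □

## 5 Worst-case test problems and result analysis

### 5.1 Common tools

**Cutoffs.** Fix a $C^\infty$ function $\zeta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $0<\zeta'\le2$ on $(0,1)$. For $a\ne b$ put

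$$\zeta_{a,b}(t)=\zeta\Big(\frac{t-a}{b-a}\Big).$$

Thus $\zeta_{a,b}$ passes from $0$ at $a$ to $1$ at $b$, and it is decreasing if $a>b$. All its derivatives vanish wherever its value is $0$ or $1$. For $M>0$ put

$$\kappa_M(t)=\int_0^t\zeta_{-M-1,-M}(\tau)\,d\tau.$$

Then $\kappa_M(t)=t$ for $t\ge-M$, and $\kappa_M(t)\ge\max\{t,-M-1\}$ for all $t$.

**Scaling.** Suppose that $\tilde F$, with $x^0=0$, belongs to $\mathcal P(m,\tilde L,\tilde D)$, and that $\tilde L\tilde D/\tilde\varepsilon^2\le T$. Put

$$F(x)=\frac D{\tilde D}\,\tilde F\Big(\sqrt{\frac{L\tilde D}{\tilde LD}}\;x\Big).$$

This problem belongs to $\mathcal P(m,L,D)$, and its $\varepsilon$-critical points correspond to $\tilde\varepsilon$-critical points of $\tilde F$. It therefore suffices to construct problems with $\tilde L\tilde D/\tilde\varepsilon^2\le T$. Below, the tilde on the functions is dropped, and always $F(0)=0$.

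In each construction a point is called *admissible* if all the $f_j$ lie below a stated tolerance, which is at least $10^{-4}\tilde D$. Every answer to a query will be justified by an identity of functions in a neighbourhood of the queried point. The arguments therefore cover derivatives of all orders. A method *succeeds* if its output is admissible and $\tilde\varepsilon$-critical. In Theorems 3–5, $T$ exceeds an absolute constant.

**Hidden coordinates.** For randomized methods it suffices, by averaging over the seed, to bound the success probability of a deterministic method on a random problem.

Let $\nu_1,\dots,\nu_A$ be independent and uniform on $\{1,\dots,N\}$, and call them *secrets*. Attach to each a fixed linear map $\xi_a:\mathbb R^n\to\mathbb R^N$. Say that $x$ *hits* $\nu_a$ if

$$\|\xi_a(x)-e_{\nu_a}\|<1/\sqrt2,$$

where $e_1,\dots,e_N$ are the coordinate vectors.

**Lemma 4** *Suppose that secrets are disclosed by a rule depending on the queries made. Suppose that each query has a simulated answer, which depends only on the queries and on the secrets disclosed up to and including that query. The rule and the answers may also use data independent of the secrets. Assume that the simulated answer is correct whenever the query hits no previously undisclosed secret.*

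*If a deterministic method makes at most $Q$ queries and $N\ge12A(Q+1)$, then with probability at least $11/12$ its true and simulated runs coincide and its output hits no undisclosed secret.*

*Proof* In the simulated run, each undisclosed secret is uniform conditionally on the past. The open balls of radius $1/\sqrt2$ about the coordinate vectors are disjoint. So a given query, or the output, hits a given undisclosed secret with probability at most $1/N$. Take a union bound, and note that the two runs agree until the first such hit. □

### 5.2 Deterministic methods

**Theorem 3** *Every deterministic method with at most $cmT$ evaluations fails on some problem in $\mathcal P(m,L,D)$.*

*Proof* Assume that $m$ is even; for odd $m$, repeat one objective of a problem with $m-1$ objectives.

*Construction.* Let $a_1,b_1,\dots,a_K,b_K$ be orthonormal, and write $z_i=a_i^Tx$ and $y_i=b_i^Tx$. Let $J_i\subset\Lambda_m$ have $m/2$ elements. Put $\sigma_{ij}=1$ for $j\in J_i$ and $\sigma_{ij}=-1$ otherwise. Define

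$$\alpha(t)=t\,\zeta_{2,1}(|t|),\qquad \psi(t)=\int_0^{|t|}\zeta_{1,2},\qquad P(t)=-14\int_0^t\big(\zeta_{-1/2,-1}+\zeta_{1/2,1}\,\zeta_{3,2}\big).$$

These functions have the following properties.

- $\alpha(t)=t$ on $[-1,1]$, $|\alpha|\le2$ and $|\alpha'|\le5$.
- $\psi=0$ on $[-1,1]$, $\psi(t)\ge\max\{0,|t|-2\}$ and $|\psi'|\le1$.
- $P=0$ on $[-\frac12,\frac12]$, $P\ge-35$ and $P'\le0$. Also $P'=-14$ on $(-\infty,-1]\cup[1,2]$.

Put $\gamma_1=1$ and $\gamma_i=\zeta_{1,2}(z_{i-1})$ for $i>1$. Define

$$Y_j=\sum_i\sigma_{ij}\big(y_i-(1-\gamma_i)\alpha(y_i)\big),$$

$$f_j=\sum_i\Big(P(z_i)+\tfrac14\psi(y_i)\Big)-\sum_{i:\,j\in J_i}\gamma_i\,\alpha(z_i)+K\kappa_{154}(Y_j/K).$$

The sums, including $Y_j$, have banded Hessians with bounded entries, and $\|\nabla Y_j\|^2\le CK$. Hence $\tilde L=C$. Also $f_j\ge-192K$, so $\tilde D=192K$. Take $\tilde\varepsilon=1/8$, tolerance $K$, and $K=\lfloor cT\rfloor$.

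*No admissible point with $z_K=0$ is $\tilde\varepsilon$-critical.* Average the inequalities $f_j\le K$, using $\kappa_{154}(t)\ge t$ and $\sum_jY_j=0$. This gives $\frac14\sum_i\psi(y_i)\le38K$. Hence

$$|Y_j|\le\sum_i|y_i|\le154K,$$

and $\kappa_{154}'(Y_j/K)=1$ for all $j$.

Let $f_\lambda=\sum_j\lambda_jf_j$ be any convex combination. The terms other than $P$ contribute at most $5+4+4=13$ in absolute value to $\partial f_\lambda/\partial z_i$. So $\|\nabla f_\lambda\|\ge1$ if some $z_i$ lies in $(-\infty,-1]\cup[1,2]$.

Otherwise, let $i$ be the first index with $|z_i|<1$. Then $\gamma_i=1$. With $\mu=\sum_{j\in J_i}\lambda_j$,

$$\frac{\partial f_\lambda}{\partial z_i}\le-\mu,\qquad \frac{\partial f_\lambda}{\partial y_i}\le\tfrac14+2\mu-1.$$

One of these is at most $-1/4$. Thus $\omega\ge1/4$.

*The adversary.* Take $n=Km/2+2K+1$. Pad the method to $Km/2$ queries, and divide them into $K$ stages of length $m/2$.

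At the start of stage $i$, choose $b_i$ orthogonal to all earlier queries and chosen vectors. During the stage, answer with the function obtained by assuming $j\notin J_i$ and deleting $P(z_i)$ and all summands of index greater than $i$. At the end of the stage, choose $J_i$ disjoint from the indices queried in it. Then choose $a_i$ orthogonal to all queries and vectors so far. Choose $a_K$ orthogonal to the output as well.

A query of stage $i$ then has $z_l=0$ for $l\ge i$ and $y_l=0$ for $l>i$. All deleted terms vanish near it, so the answers are correct. The output has $z_K=0$, and the method fails. □

### 5.3 Complete passes are unavoidable

The next problem confines admissible points to a tube around a hidden curve. Each bend of the tube is known to one random objective, which reveals it only at points that have passed the previous bend.

**Theorem 4** *Every randomized method with at most $cm\sqrt T$ evaluations succeeds with probability at most $1/3$ on some problem in $\mathcal P(m,L,D)$.*

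*Proof* *Construction.* The variables are $t\in\mathbb R$ and $z_1,\dots,z_K\in\mathbb R^N$. Attach a secret $\nu_i$ to $z_i$. Independently, choose *owners* $j_1,\dots,j_K$ that are independent and uniform on $\Lambda_m$. Put

$$\gamma_i(t)=\zeta_{2i-1,2i}(t)\,e_{\nu_i},\qquad A_1=1,\qquad A_i=\zeta_{1/2,1/4}(\|z_{i-1}-e_{\nu_{i-1}}\|)\quad(i>1),$$

$$R_i=\zeta_{2i-1,2i-2}(t)\,\zeta_{1/16,1/8}(\|z_i\|),\qquad W_i=A_i\,\zeta_{1/8,1/4}(\|z_i-\gamma_i(t)\|),$$

and

$$f_j=-\frac1{12K}\int_0^t\zeta_{2K+1,2K}+\sum_iR_i+\sum_{i:\,j_i=j}W_i.$$

Each $R_i$ and $W_i$ has a bounded Hessian and involves at most two consecutive blocks $z_l$. At any $t$, at most one of these terms varies with $t$. Hence $\tilde L=C$. The first term of $f_j$ is at least $-1/4$, so $\tilde D=1/4$. Take tolerance $1/4$. At an admissible point, every $R_i$ and $W_i$ is then less than $1$.

*Admissible points with $t\le2K$ are not nearly critical.* Let $d=(1,\gamma_1'(t),\dots,\gamma_K'(t))$. At most one $\gamma_i'(t)$ is nonzero, so $\|d\|\le C$.

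The derivative of $R_i$ along $d$ is nonpositive. Indeed, its first factor is nonincreasing, and vanishes whenever $\gamma_i'(t)\ne0$.

The second factor of $W_i$ has derivative zero along $d$. So does $A_i$, unless $2i-3<t<2i-2$. In that case $R_i<1$ forces $\|z_i\|<1/8$, while $\gamma_i(t)=0$, so the second factor vanishes. Thus $W_i$ always has derivative zero along $d$.

It follows that $g_j^Td\le-1/(12K)$ for all $j$, and hence $\omega\ge c_1/K$. Take $\tilde\varepsilon=c_1/(2K)$ and $K=\lfloor c\sqrt T\rfloor$.

*Admissible points with $t>2K$ hit $\nu_K$.* Here $\gamma_i(t)=e_{\nu_i}$ for all $i$. If $A_i=1$, then $W_i<1$ gives $\|z_i-e_{\nu_i}\|<1/4$, and so $A_{i+1}=1$. The claim follows by induction.

*Counting.* When $\nu_1,\dots,\nu_k$ have been disclosed, disclose $\nu_{k+1}$ at the next query to objective $j_{k+1}$. Simulate the answer by deleting every $W_i$ whose secret $\nu_i$ is still undisclosed after the query. If the query hits no previously undisclosed secret, then $A_i=0$ near it for all $i\ge k+2$. The term $W_{k+1}$ occurs only when the query discloses it. So Lemma 4 applies.

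In the simulated run, the answers depend on $j_{k+1}$ only through whether it has been queried, and do not depend on later owners. Each secret is therefore disclosed within $m/8$ queries of its predecessor (or of the start) with probability at most $1/8$.

To disclose all $K$ secrets in $mK/16$ queries, this must happen at least $K/2$ times. By Markov's inequality, that has probability at most $1/4$. The success probability is thus at most $1/4+1/12=1/3$. □

### 5.4 The cost of steps between passes

**Theorem 5** *Let $m\le c'T$. Every randomized method with at most $c\sqrt m\,T$ evaluations succeeds with probability at most $1/3$ on some problem in $\mathcal P(m,L,D)$.*

The problem has two parts. The first is a chain in which each objective knows a fraction $1/m$ of every link. The second forces the effective weights of the objectives to be nearly uniform.

**The chain.** Let $z=(z_1,\dots,z_K)$, where each $z_i$ consists of $m$ blocks in $\mathbb R^N$. Attach a secret $\nu_{ij}$ to $\sqrt m$ times the $j$th block of $z_i$. Let $E_{ij}\in\mathbb R^{mN}$ have $e_{\nu_{ij}}$ in block $j$ and zeros elsewhere. Put

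$$S_i=\frac1{\sqrt m}\sum_jE_{ij},\qquad r_i=\|z_i-S_i\|.$$

By the definition of a hit,

$$r_i\ge\tfrac12\quad\text{if at least }m/2\text{ of the secrets }\nu_{i1},\dots,\nu_{im}\text{ are not hit.}\tag{3}$$

Define the gates

$$w_i(z)=\zeta_{1/4,1/8}(r_{i-1})\;\zeta_{1,0}\Big(\sum_{l\ge i}\zeta_{3/8,1/4}(r_l)\Big),$$

with the first factor omitted for $i=1$. If $w_i\ne0$ and $i>1$, then $r_{i-1}<1/4$, so all earlier gates vanish. Hence at most one gate is nonzero at any point. Where a gate vanishes, so do all its derivatives.

The gates have bounded first and second derivatives, independently of $K$. To see this, let $B_l=\zeta_{3/8,1/4}(r_l)$. It is a nonnegative function of $z_l$ with bounded Hessian, so $\|\nabla B_l\|^2\le CB_l$. The sum of the $B_l$ therefore has a bounded block diagonal Hessian, and has a bounded gradient wherever the sum is less than $1$.

Let $\alpha(z_i)=\zeta_{14,7}(\|z_i\|)\,z_i$. Its Jacobian has norm at most $5$. For $U=(U_1,\dots,U_K)$ put

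$$\Gamma(z;U)=\sum_iw_i(z)\,U_i^T\alpha(z_i).$$

By the preceding remarks, the value, gradient and Hessian of $\Gamma(\cdot\,;U)$ are bounded by $C_0\max_i\|U_i\|$. Finally, put

$$P(z)=\sum_i\Big(\tfrac12\|z_i\|^2-C_1\zeta_{7/16,1/16}(r_i)\Big).$$

**Lemma 5** *The constant $C_1$ can be chosen so that $\|\nabla P(z)-\nabla\Gamma(z;U)\|\ge1/4$ whenever $r_K\ge1/2$ and $\|U_i-S_i\|\le1/8$ for all $i$.*

*Proof* Suppose that some $r_l$ lies in $[1/8,3/8]$. The derivative of $P-\Gamma$ along the unit vector $(z_l-S_l)/r_l$ is then at least $cC_1-2-2C_0$. Choose $C_1$ so that this is at least $1$.

Otherwise, let $i$ be the least index such that $r_l>3/8$ for all $l\ge i$. Then $i=1$ or $r_{i-1}<1/8$. So near $z$ we have $w_i=1$, and the other gates vanish. The gradient with respect to $z_i$ is

$$z_i-\alpha'(z_i)^TU_i+\tau(z_i-S_i)$$

for some $\tau\ge0$. If $\|z_i\|\le7$, this equals $(1+\tau)(z_i-S_i)+S_i-U_i$, whose norm is at least $3/8-1/8$. If $\|z_i\|>7$, then $\tau=0$ and the norm is at least $7-45/8>1$. □

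**The weights.** Put $\eta=1/40$, $R=2/\eta^2$ and $M=R+3+2/\eta$. For $y\in\mathbb R^m$ let

$$b_0(y)=\max\Big\{-\sum_j\beta_j(y_j+R+1)-\tfrac12\|\beta\|^2:\ \beta_j\ge0,\ \sum_j\beta_j\le1\Big\}.$$

The maximizer is the projection of the vector with entries $-(y_j+R+1)$ onto the feasible set, and it equals $-\nabla b_0(y)$. Its $j$th entry is zero if $y_j\ge-R-1$.

Let $b$ be the convolution of $b_0$ with a $C^\infty$ probability density supported in the unit ball, and write $\beta(y)=-\nabla b(y)$. Then $\beta$ is $1$-Lipschitz, $b(0)=0$, and

$$b(y)\ge\max\{0,-y_j-R-3\},\qquad \beta_j\ge0,\qquad\sum_j\beta_j\le1,\qquad\beta_j(y)=0\ \text{ if }y_j\ge-R.\tag{4}$$

*Proof of Theorem 5* *Construction.* Take $K=\lfloor cT/\sqrt m\rfloor$. For small enough $c'$, the assumption $m\le c'T$ ensures $K\ge\sqrt m$. Put

$$\Gamma_j(z)=\Gamma\big(z;(\sqrt m\,E_{ij})_{i\le K}\big),\qquad \chi=\zeta_{-R,-R+1}.$$

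Choose $H=C_2K$ with $C_2$ so large that

$$H\ge C_1K+C_0\sqrt m,\qquad H\ge2C_0\sqrt m/\eta,\qquad H\ge\sqrt m/\eta^2.\tag{5}$$

Add a variable $v$ in the Euclidean space $V=\{v\in\mathbb R^m:\sum_jv_j=0\}$. Write $y=v/\ell$, where $\ell^2=H/\sqrt m\ge1$. Define

$$f_j(z,v)=P(z)-\chi(y_j)\Gamma_j(z)+H\big(\kappa_M(y_j)+\eta\,b(y)\big).$$

Every term has Hessian $O(\sqrt m)$, so $\tilde L=C\sqrt m$. By (5), the first two terms sum to at least $-H$. So we may take $\tilde D=(M+2)H$. Take tolerance $H$ and $\tilde\varepsilon=1/8$. Then $\tilde L\tilde D/\tilde\varepsilon^2\le C\sqrt m\,K\le T$.

*Admissible points.* At an admissible point, $y_j+\eta b(y)\le2$ for all $j$. Hence $y_j\le2$. Averaging over $j$ gives $b(y)\le2/\eta$. By (4), $y_j\ge-M$, and so $\kappa_M'(y_j)=1$.

Since the $y_j$ sum to zero and are at most $2$, the set $J=\{j:y_j<-R+1\}$ satisfies

$$|J|\le\frac{2m}{R+1}\le\eta^2m.$$

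*The effective weights are nearly uniform.* Suppose that an admissible point has $\|\sum_j\lambda_jg_j\|\le1/8$ for a convex combination $\lambda$. Put $\delta_j=-\chi'(y_j)\Gamma_j(z)/H$. By (5), $|\delta_j|\le\eta$.

The $v$-component of $\sum_j\lambda_jg_j$ is $H/\ell$ times the projection onto $V$ of the vector with entries $\lambda_j(1+\delta_j)-\eta\beta_j$. Therefore, for some number $a$ and some $o\in V$,

$$\lambda_j(1+\delta_j)-\eta\beta_j=a+o_j,\qquad \|o\|\le\frac\ell{8H}\le\frac\eta{\sqrt m}.$$

Summing over $j$ gives $|ma-1|\le2\eta$. Put $\theta_j=\lambda_j\chi(y_j)$.

If $j\notin J$, then $\chi(y_j)=1$ and $\delta_j=\beta_j=0$. Hence $|\theta_j-1/m|\le2\eta/m+|o_j|$.

If $j\in J$, then either $\theta_j=0$ or $y_j>-R$. In the latter case $\beta_j=0$, so

$$0\le\theta_j\le\lambda_j\le\frac{a+|o_j|}{1-\eta}\le\frac2m+2|o_j|.$$

In both cases $|\theta_j-1/m|\le1/m+2|o_j|$. Combining these bounds,

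$$\sqrt m\,\Big(\sum_j(\theta_j-1/m)^2\Big)^{1/2}\le2\eta+\eta+2\eta=\frac18.\tag{6}$$

The $z$-component of $\sum_j\lambda_jg_j$ is $\nabla P-\nabla\Gamma(z;U)$, where $U_i=\sqrt m\sum_j\theta_jE_{ij}$. For fixed $i$ the $E_{ij}$ are orthonormal, so (6) says that $\|U_i-S_i\|\le1/8$. Lemma 5 now gives $r_K<1/2$. By (3), a successful output hits more than $m/2$ of the secrets $\nu_{Kj}$.

*Counting.* Divide the queries into stages of length $\lfloor m/2\rfloor$. At the start of stage $i$, disclose all $\nu_{lj}$ with $l<i$. During that stage, a query to $f_j$ discloses $\nu_{ij}$.

If the query hits no previously undisclosed secret, then (3) gives $r_l\ge1/2$ for all $l\ge i$. Near the query, every cutoff of such an $r_l$ vanishes, and $w_l=0$ for $l>i$. So $f_j$ agrees there with a function built from $S_1,\dots,S_{i-1}$ and $E_{1j},\dots,E_{ij}$ alone. Use this function for the simulated answer.

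After at most $K\lfloor m/2\rfloor$ queries, at most $m/2$ of the $\nu_{Kj}$ have been disclosed. By Lemma 4, the method succeeds with probability at most $1/12$. Since $K\lfloor m/2\rfloor\ge c\sqrt m\,T$, the theorem follows. □

### 5.5 Proof of Theorem 1

By Lemma 1, each steepest descent step from a point with $\omega>\varepsilon$ lowers every objective by more than $D/(2T)$. There are at most $2T$ such steps. Together with Theorem 3, this proves part 1. Part 2 is Theorem 2.

For part 3, suppose first that $m\le c'T$. The larger of the bounds in Theorems 4 and 5 is at least half their sum. If $m>c'T$, then $\sqrt m\,T\le m\sqrt{T/c'}$, and Theorem 4 alone suffices.

The statements on smoothness, dimension, higher derivatives and tolerance hold by the constructions above. □

## 6 Conclusion

For objectives with Lipschitz gradients and bounded initial gaps, in unrestricted dimension, the cost of finding a nearly critical point in $\Omega_0$ has been determined. The consequences for the programme of [3] are as follows.

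(i) A common matrix saves storage, but no deterministic method can improve on the worst-case order $mT$ of steepest descent. Exact Hessians do not change this.

(ii) Sampling inside a trust region with the explicit radius (1) saves a factor of order $\min\{\sqrt m,\sqrt T\}$, up to logarithms. No randomized method can save more.

(iii) Evaluation counts independent of $m$ are impossible once the output must be no worse than the initial point. This remains so when each objective may deteriorate by $10^{-4}D$.

A factor $\log m\log T$ remains between the randomized bounds. Algorithm 3.3 uses $L$ and $D$, only evaluations are counted, and no numerical experiments are reported. The complexity in fixed dimension is left open.
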